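# On hill-climbing for exploratory projection pursuit in mixing random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what projection pursuit finds when its index is climbed by gradient flow from a random direction. The data are $p$ sphered variables from a stationary, non-Gaussian, exponentially mixing random field with all moments and positive spectral density, and $p\to\infty$. No independent components are assumed. We treat the Legendre and Hermite indices with a fixed number of terms, and entropy with fixed Gaussian smoothing. The search is shown to leave normality through a single feature of bounded spatial extent. Whichever index is used, this feature nearly maximizes or minimizes the first nonvanishing higher cumulant among all linear filters. The whole direction then concentrates around it, provided added noise lowers the index at a definite rate; for entropy this is automatic. None of these indices makes the search robust. To any sign-symmetric field of our class one may add a nuisance channel, of arbitrarily small index, which captures the search with probability tending to one. For the Legendre and Hermite indices the results hold for samples of size polynomial in $p$.

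*Key words and phrases.* Cumulants, entropy, gradient flow, localization, projection pursuit, random fields, robustness.

## 1. Introduction

Exploratory projection pursuit searches high-dimensional data for a view that is far from normal. Friedman [11] measured the departure by a Legendre series, and Jones and Sibson [15] by entropy. Hall [13] introduced a Hermite index in order to resist heavy tails. He proved that, in fixed dimension, each series index has a local maximum which is $\sqrt n$-consistent for the best direction. His theory does not say whether hill-climbing reaches that maximum, or what it finds instead.

Most of what is known about this question assumes independent components. The local maxima of absolute kurtosis are then the components themselves [9], whereas the entropy index can have local maxima which mix them [19]. Images and time series seldom have independent components. Even so, methods which seek nonnormality in images return spatially localized filters [5]. Ingrosso and Goldt [14] traced a similar effect in neural networks to higher cumulants. Lufkin, Saxe and Grant [17] derived effective early-time equations for a supervised neuron and tested them by simulation. We know of no theorem describing the outcome of the search in a general dependent field.

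The present article gives such a theorem. Section 2 defines the indices and expands their gradients. Section 3 shows that exactly one local feature emerges from a random start, and that it nearly solves a *global* extremal problem for a cumulant. That problem does not involve the index. Section 4 shows when the rest of the direction dies away. It also shows that a long-tailed nuisance can divert the search from clusters, however little the index values the nuisance.

Several ingredients are borrowed. In models with planted directions, the first nonvanishing term of an expansion is known to govern escape from a random start [4, 6]. For a diagonal cumulant tensor, the coordinate with the best start wins [1]. Goyal and Shetty [12] used the decay of entropy under added noise to analyse a search for Gaussian directions. Our difficulty is that the coordinates of a dependent field do not decouple, so that the competition between features cannot be solved explicitly.

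We work in continuous time, keep the smoothing parameter fixed, and sphere with the true covariance. We have not tried to economize on sample size.

We write $Z$ for a standard normal variable independent of all others; $\phi$ and $\Phi$ for its density and distribution function; $\Omega$ for the unit sphere in $\mathbb R^p$; $\|x\|$ and $|x|_\infty$ for the Euclidean and maximum norms; and $x1_W$ for the restriction of $x$ to a set $W$ of coordinates. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

## 2. Indices and their gradients

Let $V$ have zero mean and unit variance, and put $V_\rho\equiv\rho V+(1-\rho^2)^{1/2}Z$. We consider two kinds of index. A *quadratic index* is
$$Q(V)\equiv\int a_s(V)^2\,\mu(ds),\qquad a_s(V)\equiv Ef_s(V)-Ef_s(Z),$$
where each $f_s$ is smooth and either even or odd, and
$$\int\sup|f_s^{(r)}|^2\,\mu(ds)<\infty\quad(r\ge1),\qquad \int\{Ef_s^{(r)}(Z)\}^2\,\mu(ds)>0\quad(r\ge3).\tag{2.1}$$

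Hall's index with Hermite functions of orders $0,\dots,m$, $m\ge1$, has this form up to an additive constant. Its first two functions are multiples of $\phi$ and $\phi'$, and $E\phi^{(2r)}(Z)=\pm\int(\phi^{(r)})^2\neq0$.

So has Friedman's index with $m\ge2$ Legendre polynomials in $2\Phi-1$. The linear term gives the second part of (2.1) for odd $r$. The quadratic term gives it for even $r$, because
$$\frac{d}{dt}E\{2\Phi(t^{1/2}Z)-1\}^2=\frac{2}{\pi(1+t)(1+2t)^{1/2}}$$
has nonzero derivatives of all orders.

A third example is the *integrated index*
$$Q(V)=\int|Ee^{isV}-e^{-s^2/2}|^2s^{-2}e^{-s^2}\,ds,$$
a squared $L^2$ distance between smoothed distribution functions.

The second kind is the *entropy index* $Q(V)\equiv\int g\log(g/\phi)$, where $g$ is the density of $V_{\rho_0}$ and $0<\rho_0<1$ is fixed. Throughout, $Q$ is of one of these two kinds.

The rate at which noise lowers the index is
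$$D(V)\equiv(d/d\rho)Q(V_\rho)\big|_{\rho=1}.$$
For entropy, $D$ is a relative Fisher information, and $D\ge2Q$ is the logarithmic Sobolev inequality [2, Chapter 5]. For the integrated index, a change of variable shows that $Q(V_\rho)/\rho$ is nondecreasing, so that $D\ge Q$.

Next we describe the data. Let $X$ be a strictly stationary, zero-mean field on $\mathbb Z^d$ with $q$ real channels. We observe it on a cube of side $N$, giving $p=qN^d$ variables $X_j$. Write $|i-j|$ for the maximum-norm distance between the sites of two variables, and $B(j,r)\equiv\{i:|i-j|\le r\}$. Assume the following.

> (2.2) $X$ is not Gaussian; all its moments are finite; its spectral density matrix is uniformly positive definite; and for all $r,s\ge0$, the strong mixing coefficient between the variables in $B(j,r)$ and those outside $B(j,r+s)$ is at most $C(1+r)^Ce^{-cs}$.

The mixing condition holds, for example, for finitely dependent fields and for functions of irreducible aperiodic finite Markov chains.

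Let $\Sigma$ be the covariance matrix of the observed variables, and put $Y\equiv\Sigma^{-1/2}X$. Write $K_r(x)$ for the $r$th cumulant of $x\cdot Y$. Let $k\ge3$ be the least order, beyond the second, at which the field has a nonzero joint cumulant, and put $K\equiv K_k$. For $\sigma=\pm1$, let $\kappa_\sigma$ be the supremum of $\sigma$ times the $k$th cumulant, over all finite linear combinations of the field with unit variance. Thus $\sigma K\le\kappa_\sigma$ on $\Omega$.

Put $F(\theta)\equiv Q(\theta\cdot Y)$. Let $\hat F$ be $F$ itself or a smooth approximation to it, and take gradients of both on $\Omega$. The *search* is the solution of
$$\theta'(t)=\nabla\hat F\{\theta(t)\},\qquad \theta(0)\text{ uniform on }\Omega.$$
We assume that
$$\nu\equiv\sup_\Omega\|\nabla\hat F-\nabla F\|\le p^{3/4-k}.\tag{2.3}$$
Lemma 2.1 will show that an empirical quadratic index, based on $n\ge p^{2k}$ independent copies of $Y$, satisfies (2.3) with probability tending to one.

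We need some bounds on cumulants. By Davydov's inequality [8], the covariance of two variables with bounded fourth moments is at most a constant times the square root of their mixing coefficient. Any $r$ sites of diameter $s$ are separated by an annulus of width at least $s/(2r)$ about one of them. Hence their joint cumulant is $O(e^{-cs})$, for each fixed $r$.

The entries of $(I-\Sigma/C)^r$ are at most $\min\{(1-c)^r,C^re^{-c|i-j|}\}$. The binomial series therefore shows, as in [10], that the entries of $\Sigma^{\pm1/2}$ are $O(e^{-c|i-j|})$. It follows that joint cumulants of $Y$ also decay exponentially in the diameter.

Fix a sufficiently small $\alpha>0$, and define the envelope
$$[x]_j\equiv\max_ie^{-\alpha|i-j|}|x_i|.$$
Taking the envelope twice changes nothing, and $\sum[x]_j^r\le C\sum|x_j|^r$ for $r\ge1$. For $r\le4k+2$,
$$|\operatorname{cum}(Y_j,x_1\cdot Y,\dots,x_{r-1}\cdot Y)|\le C[x_1]_j\cdots[x_{r-1}]_j.\tag{2.4}$$
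In particular $|\partial_jK_r(x)|\le C[x]_j^{r-1}$, and
$$|K(x)-K(w)|\le C|x-w|_\infty(\|x\|+\|w\|)^{k-1}.\tag{2.5}$$
Also $|K_r(x)|\le C\sum|x_j|^r$ for every $r$, so each moment of $\theta\cdot Y$ is bounded uniformly in $\theta\in\Omega$ and $p$.

**Lemma 2.1.** *For a quadratic index, let $\hat F$ be obtained by replacing $Ef_s(\theta\cdot Y)$ with a sample mean. If $n\ge p^4$, then $E\nu\le C(p/n)^{1/2}$.*

*Proof.* Let $P_n$ denote the sample mean, and put $b_s\equiv\sup|f_s'|+\sup|f_s''|$ and
$$\Gamma_s\equiv\sup_{\|v\|,\|\theta\|\le1}|(P_n-E)(v\cdot Y)f_s'(\theta\cdot Y)|.$$
The errors in $a_s$ and in its gradient are at most $\Gamma_s$. Hence $\nu\le C\int(b_s\Gamma_s+\Gamma_s^2)\,d\mu$.

Symmetrize with Gaussian multipliers. Given the data, the resulting process has increment variances at most $Cn^{-1}b_s^2(1+m_4)(\|v-v'\|^2+\|\theta-\theta'\|^2)$, where $m_4\equiv\sup_{\|v\|\le1}P_n(v\cdot Y)^4$. Dudley's entropy bound and Gaussian concentration give $E\Gamma_s^2\le Cb_s^2(1+Em_4)p/n$. Finally $Em_4\le C(1+p^2n^{-1/2})$, on bounding the error of the fourth-moment tensor in Hilbert–Schmidt norm. □

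In the rest of this section $\theta\in\Omega$ and $V=\theta\cdot Y$. Test functions $f$ are smooth, with derivatives of polynomial growth. Remainders are linear in the growth constants of finitely many derivatives. The next lemma is a coordinatewise form of expansions in [3, 18].

**Lemma 2.2.** *For $2\le b\le2k+1$,*
$$EY_jf(V)=\sum_{r=2}^b\frac{\partial_jK_r(\theta)}{r!}Ef^{(r-1)}(V)+O([\theta]_j^b).$$

*Proof.* Write $V=w\cdot X$ with $w=\Sigma^{-1/2}\theta$, and put $r_0=4k+2$. Divide $B(j,r_0R)$ into $r_0$ concentric shells of width $R$, the first being a ball. Let $U_1,\dots,U_{r_0}$ be their contributions to $V$, and let $V'$ be the rest. With $V(t)\equiv V'+\sum t_aU_a$, define
$$\Psi(t)\equiv EX_jf\{V(t)\}-\sum_{r=1}^{r_0-1}\frac1{r!}\operatorname{cum}\{X_j,V(t),\dots,V(t)\}\,Ef^{(r)}\{V(t)\},$$
where $V(t)$ occurs $r$ times in the cumulant. Every moment norm of $U_a$ is $O(e^{2\alpha r_0R}[w]_j)$. So the derivatives of $\Psi$ of order $r_0$ are $O(e^{2\alpha r_0^2R}[w]_j^{r_0})$ on the unit cube.

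A derivative of lower order omits some variable $t_a$. Call $X_j,U_1,\dots,U_{a-1}$ inner, and $U_{a+1},\dots,U_{r_0},V'$ outer. At $t=0$ the derivative is a polynomial in expectations of products of an inner and an outer factor. By Davydov's inequality, it changes by $O(e^{-cR})$ if the inner variables are replaced by an independent copy.

After that replacement, and with $t_a=0$,
$$\Psi(t)=EX_jh(U)-\sum_{r=1}^{r_0-1}\frac1{r!}\operatorname{cum}(X_j,U,\dots,U)\,Eh^{(r)}(U).$$
Here $U=\sum_{i<a}t_iU_i$, and $h$ is $f$ averaged over the outer part. The relation between moments and cumulants makes this expression vanish for polynomials $h$ of degree less than $r_0$. It is therefore $O(\|t\|^{r_0})$, and the derivative in question is zero.

Taylor's theorem now gives
$$\Psi(1,\dots,1)=O\big(e^{-cR}+e^{2\alpha r_0^2R}[w]_j^{r_0}\big).$$
We may assume $[w]_j<1$. Choose $R$ so that $e^{-cR}=[w]_j^{r_0/2}$. If $\alpha\le c/(2r_0^2)$, the bound is $O([w]_j^{2k+1})$. Multiply by the entries of $\Sigma^{-1/2}$ and sum, to pass from $X$ to $Y$. Then absorb the terms with $r>b$ by (2.4). □

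Put $M\equiv|K(\theta)|+\sum|\theta_j|^{k+1}$. We have $(d/d\rho)Ef(V_\rho)=EVf'(V_\rho)-\rho Ef''(V_\rho)$. By Lemma 2.2 with $b=k+1$, this equals
$$\sum_{r=k}^{k+1}\frac{\rho^{r-1}K_r(\theta)}{(r-1)!}Ef^{(r)}(V_\rho)+O\Big(\sum|\theta_j|^{k+2}\Big).$$
Integration gives $Ef(V_\rho)=Ef(Z)+O(M)$. Apply this to $f^{(r)}$ and integrate again, to obtain
$$Ef(V)=Ef(Z)+\sum_{r=k}^{k+1}\frac{K_r(\theta)}{r!}Ef^{(r)}(Z)+O(M^{1+c}).\tag{2.6}$$
Only derivatives of $f$ of positive order enter the remainder.

**Lemma 2.3.** *We have $\nabla F(\theta)=G-D(V)\theta$, where, for a continuous scalar $A=A(\theta)$ and a constant $\chi>0$,*
$$|G_j|\le C[\theta]_j^2,\qquad|G_j-A\,\partial_jK(\theta)|\le CM[\theta]_j^k,\qquad A=\chi K(\theta)+O(M^{1+c}).$$

*Proof.* For a quadratic index put $\psi'\equiv2\int a_s(V)f_s'\,d\mu$. For entropy put $l\equiv\log(g/\phi)$ and $\psi(v)\equiv El\{\rho_0v+(1-\rho_0^2)^{1/2}Z\}$. Since $g$ is bounded and $P(|V|\le2)\ge\frac34$, we have $|l(u)|\le C(1+u^2)$. In both cases the derivatives of $\psi$ have polynomial bounds which do not depend on $V$.

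Differentiation shows that $\nabla F$ is the tangential part of $EY\psi'(V)$, and that $D(V)=E\{V\psi'(V)-\psi''(V)\}$. Take
$$G\equiv EY\psi'(V)-\theta E\psi''(V),\qquad A\equiv E\psi^{(k)}(V)/k!.$$
Lemma 2.2 with $b=2$ gives the first bound. Now use it with $b=2k+1$, noting that $[\theta]_j^{k+1}\le M$. It remains to prove the formula for $A$, and that $E\psi^{(r)}(V)=O(M)$.

For a quadratic index, both follow from (2.1) and (2.6). The term in $K_{k+1}$ drops out of $A$ because $Ef_s^{(k)}(Z)\,Ef_s^{(k+1)}(Z)=0$, by parity.

For entropy, let $He_r$ be the Hermite polynomials for the weight $\phi$. Put
$$P\equiv\sum_{r=k}^{k+1}\rho_0^rK_r(\theta)He_r/r!,\qquad g_0\equiv(1+P)\phi.$$
Apply (2.6) to Gaussian smoothings of arbitrary functions bounded by $(1+|u|)^b$. This gives $\int(1+|u|)^b|g-g_0|=O(M^{1+c})$ for each $b$. The bound on $l$ implies
$$0\le g-\phi-l\phi\le C(1+u^2)|g-\phi|\min(1,|g/\phi-1|)\le C(1+u^2)\{|g-g_0|+|P|\,|g-\phi|\}.$$
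Hence
$$E\psi^{(r)}(Z)=\rho_0^r\int l\,He_r\,\phi=\rho_0^r\int P\,He_r\,\phi+O(M^{1+c}).$$
This is $O(M)$ for all $r\ge1$, and equals $\rho_0^{2k}K(\theta)+O(M^{1+c})$ when $r=k$. By (2.6) with $f=\psi^{(r)}$, the same is true with $V$ in place of $Z$. □

## 3. Emergence of a feature

Initially all coordinates of $\theta$ are small, and the view is nearly normal. Let $t_\delta$ be the first time at which $|\theta(t)|_\infty=\delta$, and let $j_\delta$ be a coordinate attaining that value. Let $\sigma$ be the sign of $K\{\theta(0)\}$.

**Theorem 3.1.** *Assume (2.2) and (2.3), and let $Q$ be a quadratic index or the entropy index. Fix $\varepsilon>0$, and then any sufficiently small $\delta>0$. There exist $\eta>0$ and, for each $\beta>0$, a radius $R$, neither depending on $p$, such that with probability tending to one as $p\to\infty$:*

(a) *$t_\delta\le p^{k-1}$, and $F\{\theta(t)\}\ge\eta$ for all $t\ge t_\delta$;*

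(b) *$|\theta_j(t_\delta)|\le\beta$ for all $j$ outside $B(j_\delta,R)$;*

(c) *the unit vector $v$ proportional to $\theta(t_\delta)1_{B(j_\delta,R)}$ satisfies $\sigma K(v)\ge\kappa_\sigma-\varepsilon$.*

The event in the theorem depends only on $\theta(0)$, and serves for every $\hat F$ satisfying (2.3).

Part (b) says that there is just one feature, although stationarity supplies of order $p$ equally good translates. Part (c) identifies it: when $k=4$, it is a filter of nearly the largest or nearly the smallest kurtosis. Lesser local extrema of $K$ play no part. The reason is that one random vector contains a great many local patterns, which compete, and the pattern that grows fastest for its probability is a global extremum. The argument depends on $\log p$ being large, and we claim no useful rate of convergence.

*Proof of Theorem 3.1.* Write $\theta(0)=\xi/\|\xi\|$, with $\xi$ standard normal. A sign with $\kappa_\sigma\le0$ occurs with probability zero. So fix a sign with $\kappa\equiv\kappa_\sigma>0$, replace $(K,A)$ by $(\sigma K,\sigma A)$, and work on the event $K(\xi)>0$. We may take $\varepsilon<\kappa$.

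Put $L\equiv\log p$, $\ell\equiv L^2$ and $n_0\equiv\max_j|B(j,L^4)|$, and define
$$\gamma\equiv(Ln_0)^{-4},\qquad H_0\equiv L/\gamma,\qquad H_1\equiv LH_0,\qquad H_2\equiv H_1^k.$$
Each $H_i$ is at most $L^C$. Small constants will be chosen in the order $\varepsilon_0,\varepsilon_1,\varepsilon_2,\delta$.

We use two elementary facts. First, suppose nonnegative functions satisfy $h_j'\le b(\tau)[h]_j+b_0$ for all $j$. Integrating, taking envelopes and applying Gronwall's inequality, we get
$$[h(\tau)]_j\le\exp\Big(\int_0^\tau b\Big)\big\{[h(0)]_j+b_0\tau\big\}.\tag{3.1}$$
Second, suppose $y(\tau)$ is supported on $W$ and $\|y'-\nabla K(y)1_W\|\le\zeta\|y\|^{k-1}$. Here and below $\nabla K$ is the Euclidean gradient. Put $\omega\equiv K(y)/\|y\|^k$ and $ds\equiv\|y\|^{k-2}d\tau$. Resolving $y'$ into radial and tangential parts gives
$$\Big|\frac{d}{ds}\log\|y\|-k\omega\Big|\le\zeta,\qquad\frac{d\omega}{ds}\ge-\frac{\zeta^2}4.\tag{3.2}$$

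The following lemma is the usual exclusion of dichotomy in concentration-compactness [16].

**Lemma 3.1.** *Given $\varepsilon_0>0$, there exist $\varepsilon_1>0$ and $R_0$ such that, if $v\in\Omega$ and $K(v)\ge\kappa-2\varepsilon_1$, then $\{j:|v_j|>\varepsilon_0\}$ has diameter at most $R_0$.*

*Proof.* Suppose $i$ and $j$ belong to the set and $|i-j|>r^2$. One of $r$ successive annuli of width $r$ about $i$ carries squared norm at most $1/r$. Let $v'$ and $v''$ be the parts of $v$ inside and outside it. By (2.5) and the decay of cumulants,
$$K(v)\le\kappa(\|v'\|^k+\|v''\|^k)+Cr^{-1/2}\le\kappa(1-\varepsilon_0^2)^{1/2}+Cr^{-1/2}.$$
Take $r$ large and $\varepsilon_1$ small. □

The next lemma rules out near ties between distant places. It uses nothing about the dynamics except scaling.

**Lemma 3.2.** *Let $T_j(\xi)\in[0,\infty]$ be measurable, depend only on $\xi1_{B(j,\ell)}$, and satisfy $T_j(a\xi)=a^{2-k}T_j(\xi)$ for $a>0$. With probability tending to one, there are no $i,j$ such that*
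$$|i-j|>2\ell\quad\text{and}\quad 0<\min_lT_l=T_i\le T_j\le(1+\gamma)T_i<\infty.$$

*Proof.* Put $\pi_j(t)\equiv P(0<T_j\le t)$, which is continuous by homogeneity. Take $a^{k-2}=1+\gamma$. On the coordinates in $B(j,\ell)$, the density of $a\xi$ at $u$ is at most $e^{\gamma\|u\|^2}$ times that of $\xi$. Moreover $\|a\xi1_{B(j,\ell)}\|^2\le20Ln_0$, except with probability at most $p^{-3}$. Hence
$$\pi_j\{(1+\gamma)t\}-\pi_j(t)\le40\gamma Ln_0\pi_j(t)+p^{-3}.$$

Choose $t_1$ with $\sum\pi_j(t_1)=Ln_0$, or put $t_1=\infty$ if there is none. The indices split into at most $n_0$ classes, within each of which the balls $B(j,\ell)$ are disjoint. If $t_1<\infty$, some class has $\sum\pi_j(t_1)\ge L$, so that $P(\min T_l>t_1)\le p^{-1}$.

If $|i-j|>2\ell$, then $T_i$ and $T_j$ are independent. Conditioning on $T_i$ and summing over such pairs, we bound the probability of a near tie with $T_i\le t_1$ by $40\gamma(Ln_0)^3+p^{-1}$. This tends to zero. □

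**Step 1: The starting point.** Put $x(0)\equiv\xi/L^{1/2}$. Call $j$ *large* if $|\xi_j|>L^{1/4}$. Join large indices at distance at most $7\ell$, and call the connected classes *patches*. We claim that, with probability tending to one:

(i) $p/2\le\|\xi\|^2\le2p$ and $|K\{x(0)\}|\ge p^{1/2}L^{-k}$;

(ii) in every ball of radius $L^4$, the sum of $x_j(0)^2$ over large $j$ is at most $2+\varepsilon_2$;

(iii) for some patch $\mathcal P$, we have $\|x(0)1_{\mathcal P}-(2-\varepsilon_2)^{1/2}v\|=o(1)$, where $v\in\Omega$ and $K(v)\ge\kappa-\varepsilon_2$.

For (ii), take $a<\frac12$ with $a(2+\varepsilon_2)>1$. Since $E\exp\{a\xi_j^21(j\text{ large})\}\le1+C\exp(-cL^{1/2})$, the failure probability for one ball is at most $2p^{-a(2+\varepsilon_2)}$.

For (iii), take a finite filter $w$ of unit variance whose signed cumulant exceeds $\kappa-\varepsilon_2/2$. At least $cp$ of its translates fit in the cube. Truncate and normalize the corresponding vectors $\Sigma^{1/2}w$. This gives unit vectors $v$, supported in balls $B(j,R_1)$ of fixed radius, with $K(v)\ge\kappa-\varepsilon_2$.

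Consider the event that $\xi1_{B(j,R_1)}$ is within distance 1 of $\{(2-\varepsilon_2)L\}^{1/2}v$, and that the rest of $B(j,8\ell)$ contains no large index. It implies (iii), and has probability at least $p^{-1+\varepsilon_2/2-o(1)}$. There are at least $p/L^C$ independent events of this kind, so (iii) holds.

The same vectors show that the squared entries of the cumulant tensor sum to at least $cp$. Projection on the $k$th Wiener chaos then gives $EK(\xi)^2\ge cp$. The Carbery–Wright inequality [7] states that $P[|K(\xi)|\le t\{EK(\xi)^2\}^{1/2}]\le Ckt^{1/k}$. This yields (i).

From now on assume (i)–(iii). By (ii), $|x(0)|_\infty\le2$, and each patch has at most $3L^{1/2}$ members and diameter at most $L^3$. The *window* of a patch is the set of indices within $2\ell$ of it. A window has at most $n_0$ members.

**Step 2: A change of scale and time.** Put $\Delta\equiv\nabla\hat F-\nabla F$. Define $x\equiv\lambda\theta$, where $\lambda(0)=\|x(0)\|$ and $d\lambda/dt=D(\theta\cdot Y)\lambda$. While $A>0$, use the clock $d\tau\equiv A\lambda^{2-k}dt$. In the rest of this proof, time derivatives are taken in $\tau$. By Lemma 2.3,
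$$x'=\nabla K(x)+\mathcal E,\qquad|\mathcal E_j|\le\frac{CM}{A\lambda}[x]_j^k+|\Delta_j^*|,\qquad\Delta^*\equiv\lambda^{k-1}\Delta/A.\tag{3.3}$$

Suppose that, for some $u\ge0$, a constant $c_1>0$ and $r=2,k,k+1$,
$$\lambda\ge\frac{p^{1/2}}L,\quad u\le C\delta\lambda,\quad K(x)\ge c_1(p^{1/2}L^{-k}+u^k),\quad\sum|x_j|^r\le pL^C+u^r.\tag{3.4}$$
Then $\lambda\le p^{1/2}L^C$, and
$$c\{p^{(1-k)/2}L^{-C}+(u/\lambda)^k\}\le K(\theta)\le C\delta^k+o(1),\qquad\sum|\theta_j|^{k+1}\le p^{(1-k)/2}L^C+(u/\lambda)^{k+1}.$$
It follows that $M^{1+c}/K(\theta)\le C\delta^c+o(1)$. So $A\ge\chi K(\theta)/2$ when $\delta$ is small, and
$$M/A\le C+L^Cp^{1/2}/(p^{1/2}+u^k).$$
Together with (2.3), this shows that (3.4) implies
$$\frac M{A\lambda}\le\frac{L^C}{p^{1/2}},\quad\frac{Mu}{A\lambda}\le\frac{Cu}\lambda+p^{-1/4},\quad\|\Delta^*\|\le p^{-1/5},\quad\frac{d\tau}{dt}\ge p^{3/2-k}L^{-C}.\tag{3.5}$$

**Step 3: Growth to height $H_2$.** Put
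$$\bar\tau\equiv\{k(k-2)(\kappa-2\varepsilon_2)(2-\varepsilon_2)^{(k-2)/2}\}^{-1}.$$
Let $\tau_1$ be the first time at which one of the following occurs:
$$|x|_\infty=H_2,\quad\tau=\bar\tau,\quad\int_0^\tau|x|_\infty^{k-2}=L^{1/2},\quad K(x)=\tfrac12K\{x(0)\},\quad\lambda=\tfrac12\lambda(0).$$
We shall exclude all but the first possibility.

Up to $\tau_1$, (3.4) holds with $u=0$. So $|\mathcal E|_\infty\le2p^{-1/5}$ and $\|\mathcal E\|\le L^C$. Since $K(x)'\ge-\|\mathcal E\|^2/4$ and $\lambda'\ge-\|\mathcal E\|$, the last two possibilities are excluded.

Let $z$ solve $z'=\nabla K(z)$, starting from $x(0)$ with its large coordinates set to zero. Then $|z|_\infty\le2L^{-1/4}$ on $[0,\bar\tau]$. By (2.4) and (3.1), for $\tau\le\tau_1$,
$$|x_j-z_j|\le p^{-1/6}\quad\text{if $j$ is farther than $\ell$ from every large index.}\tag{3.6}$$

For a patch with window $W$, put $y\equiv(x-z)1_W$. Any index outside $W$ to which (3.6) does not apply is at least $4\ell$ from $W$. Hence $[x-z-y]_j\le p^{-1/6}$ on $W$. Expanding $\nabla K(z+y)$ by (2.4), we obtain
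$$\|y'-\nabla K(y)1_W\|\le CL^{-1/4}(\|y\|+\|y\|^{k-2})+p^{-1/7}.$$
Thus (3.2) holds with $\zeta=CL^{-1/4}$ whenever $\|y\|\ge1$.

Suppose that at some time $\|y\|\ge1$ and $\omega\ge\omega_0$, a positive constant. While $\omega\ge\omega_0/2$, the quantity $\log\|y\|$ increases at rate at least $\omega_0$ in $s$. Since $\|y\|\le L^C$, at most $C\log L$ units of $s$ can elapse, and so $\int\zeta^2ds=o(1)$. Therefore $\omega\ge\omega_0-o(1)$ until $\tau_1$, and
$$(\|y\|^{2-k})'\le-k(k-2)\{\omega_0-o(1)\}.\tag{3.7}$$
Applied to the patch in (iii), this gives $\tau_1<\bar\tau$.

Every patch starts with $\|y\|\le2$. If it reaches $\|y\|=3$, then at some earlier time $2\le\|y\|\le3$ and $\|y\|'\ge1/\bar\tau$. At that time $\omega\ge c$, so (3.7) applies. In all cases, then, $\|y(\tau)\|^{k-2}\le C/(\tau_1-\tau)$. By (3.6),
$$|x(\tau)|_\infty^{k-2}\le\min\{H_2^{k-2},\,C/(\tau_1-\tau)\}.\tag{3.8}$$
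The integral of the right side is $O(\log L)$, which excludes the third possibility. Hence $|x(\tau_1)|_\infty=H_2$. Also $\tau_1\ge c$, by (3.3) and the bound $|x(0)|_\infty\le2$.

**Step 4: The winning patch.** Let $T_j$ be the infimum of those $t>0$ for which some solution of $w'=\nabla K(w)$ on $[0,t]$ satisfies
$$w(0)=x(0)\text{ on }B(j,\ell),\qquad t|w(0)|_\infty^{k-2}+\int_0^t|w|_\infty^{k-2}<L^{1/2},\qquad t|w_j(t)|^{k-2}>H_0.$$
The initial values outside the ball are left free, so $T_j$ depends only on $\xi1_{B(j,\ell)}$. The sets $\{T_j<t\}$ are open. The substitution $w(\tau)\mapsto aw(a^{k-2}\tau)$ gives the homogeneity required in Lemma 3.2. We add the conclusion of that lemma to our assumptions on $\xi$.

Suppose $t\le\tau_1$ and $w$ meet the conditions just displayed. By (3.1),
$$|w_j(t)-x_j(t)|\le e^{CL^{1/2}}\big\{e^{-\alpha\ell}(|w(0)|_\infty+2)+Cp^{-1/5}\big\}.$$
Hence $t|x_j(t)|^{k-2}\ge H_0/2$, and (3.8) gives $\tau_1\le(1+C/H_0)t$. It follows that $\tau_1\le(1+\gamma)\min T_l$.

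In the other direction, let $w$ be the exact solution starting from $x(0)$. By (3.1), (3.8) and continuity, it stays within $p^{-1/6}$ of $x$ in maximum norm on $[0,\tau_1]$. This solution shows that $T_j\le\tau_1$ whenever $|x_j(\tau_1)|\ge H_1$.

By Lemma 3.2, all such $j$ lie within $2\ell$ of a single index. By (3.6), each is within $\ell$ of a large index. These large indices are within $6\ell$ of one another, and so belong to one patch $\mathcal P$. Thus
$$|x_j(\tau_1)|<H_1\quad\text{if $j$ is farther than $\ell$ from }\mathcal P.\tag{3.9}$$

Next we find the shape of this patch. Its vector $y$ has $\|y(0)\|^2\le2+\varepsilon_2$ and $\|y(\tau_1)\|\ge H_2-1$. Consider the interval from the last time that $\|y\|^2=2+\varepsilon_2$ until $\tau_1$. By Step 3, its length in $s$ is $O(\log L)$. So $\omega\le\omega(\tau_1)+o(1)$ throughout, by (3.2). Integrating $(\|y\|^{2-k})'$ over the interval gives
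$$(2+\varepsilon_2)^{(2-k)/2}\le k(k-2)\,\omega(\tau_1)\,\bar\tau+o(1).$$
By the definition of $\bar\tau$, we have $\omega(\tau_1)\ge\kappa-C\varepsilon_2$.

From now on $W$ is the window of $\mathcal P$, and we redefine $y\equiv x1_W$ and $u\equiv\|y\|$. This alters $y(\tau_1)$ by $o(H_2)$. Given $\varepsilon_1\le\varepsilon/4$, we may therefore choose $\varepsilon_2$ so that
$$\omega(\tau_1)\ge\kappa-\varepsilon_1,\qquad H_2\le u(\tau_1)\le L^C.$$

**Step 5: Growth to macroscopic size.** Put $\lambda_1\equiv\lambda(\tau_1)$. We claim that the following hold from $\tau_1$ until $|\theta|_\infty=\delta$, for a small constant $c_1$:
$$\begin{gathered}\omega\ge\kappa-2\varepsilon_1,\qquad u\ge H_2/2,\qquad K(x)\ge c_1(p^{1/2}L^{-k}+u^k),\\ [x]_j\le4H_1\ \ (j\notin W),\qquad\lambda_1/2\le\lambda\le2\lambda_1.\end{gathered}\tag{3.10}$$
They hold strictly at $\tau_1$. We assume them on an interval $[\tau_1,\tau]$ and show that they remain strict.

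Since $\kappa u^k/2\le K(y)\le C|y|_\infty^{k-2}u^2$, we have $u\le C\delta\lambda$. So (3.4) and (3.5) hold. From (3.3),
$$\|\mathcal E1_W\|\le C(u/\lambda_1+p^{-1/5})u^{k-1},\qquad\|\mathcal E1_{W^c}\|\le L^C,\qquad|x_j'|\le C[x]_j^{k-1}+1.\tag{3.11}$$
Also $\|\{\nabla K(x)-\nabla K(y)\}1_W\|\le Cn_0^{1/2}H_1u^{k-2}$. Hence (3.2) holds with $\zeta=Cu/\lambda_1+L^{-1}$. For small $\delta$ we get $d\log u/ds\ge\kappa$. Thus, for $\tau_1\le\tau_2\le\tau$,
$$\tau-\tau_2\le Cu(\tau_2)^{2-k},\qquad\int_{\tau_2}^\tau u^{k-2}\le C\log\frac{u(\tau)}{u(\tau_2)}.\tag{3.12}$$
The exponential growth of $u$ also gives $\int\zeta^2ds\le C\delta^2+o(1)$. This settles the first two inequalities in (3.10).

For the third, note that $\|\nabla K(y)1_W\|\ge k\omega u^{k-1}$. Therefore
$$K(x)'\ge\tfrac12\|\nabla K(x)1_W\|^2-\tfrac12\|\mathcal E\|^2\ge cu^{2k-2}-L^C,$$
while $(u^k)'\le Cu^{2k-2}$. Integration gives $K(x)\ge\frac12p^{1/2}L^{-k}+cu^k-L^C$, where $c$ does not depend on $c_1$. This suffices.

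For the fourth we prove a more general bound. There is a constant $0<\varepsilon_0<1$ such that, whenever $\tau_1\le\tau_2\le\tau$ and $1\le b\le\varepsilon_0u(\tau_2)$,
$$[x(\tau)]_j\le2b+\{u(\tau)/u(\tau_2)\}^C\,\big[(|x(\tau_2)|-b)_+\big]_j.\tag{3.13}$$
To see this, put $b(\tau)\equiv b+C_1b^{k-1}(\tau-\tau_2)$ and $h_j\equiv\{|x_j|-b(\tau)\}_+$. Choose $C_1$ large, and then $\varepsilon_0$ so small that (3.12) gives $b(\tau)\le2b$. We have $[x]_j\le\min\{u,b(\tau)+[h]_j\}$. So (3.11) yields $h_j'\le Cu^{k-2}[h]_j$, and (3.13) follows from (3.1) and (3.12).

This choice of $\varepsilon_0$ uses only $\omega\ge\kappa/2$. We may therefore take $\varepsilon_1$ small enough for Lemma 3.1.

Apply (3.13) with $\tau_2=\tau_1$ and $b=H_1$. By (3.9), for $j\notin W$,
$$[x]_j\le2H_1+p^Ce^{-\alpha\ell}<3H_1.$$

Finally, by (3.11) and (3.12), each coordinate outside $W$ moves by at most $CH_1^{k-1}H_2^{2-k}\le C/H_1$. Hence $\|x-y\|=\lambda_1\{1+o(1)\}$. Since $u\le C\delta\lambda$, the bounds on $\lambda$ are strict too. This proves (3.10).

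**Step 6: Conclusion.** By (3.12), $\tau$ stays bounded until $t_\delta$. The last bound in (3.5) then gives $t_\delta\le p^{k-1}$.

At $t_\delta$ we have $u\ge\delta\lambda$, so both $K(\theta)$ and $A$ are at least $c\delta^k$. For a quadratic index, $A^2\le CQ$ by the Cauchy–Schwarz inequality. For entropy, that inequality and Pinsker's give
$$\rho_0^k|K(\theta)|=\Big|\int He_k\,(g-\phi)\Big|\le CQ^{1/4}.$$
So $F\{\theta(t_\delta)\}\ge2\eta$ for some $\eta=\eta(\delta)>0$. Now $\hat F$ increases along the search, and $\hat F-F$ oscillates by at most $\pi\nu$ on $\Omega$. This proves (a).

In proving (b) and (c) we may assume that $\beta/\delta$ is small. Let $\tau_2$ be the time at which $u=\beta\lambda_1/8$, and put $b=\varepsilon_0u(\tau_2)$. By (3.10) and Lemma 3.1, the set $J\equiv\{j:|x_j(\tau_2)|>b\}$ has diameter at most $R_0$. By (3.13),
$$|\theta_j(t_\delta)|\le\beta/2+C(\beta)\,e^{-\alpha\operatorname{dist}(j,J)}.$$
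Thus all coordinates exceeding $\beta$, including $j_\delta$, lie within a bounded distance of $J$. This proves (b).

The bound on $[x]_j$ in (3.10) shows that $B(j_\delta,R)\subset W$. By (2.5) and (b),
$$K\{\theta(t_\delta)1_{B(j_\delta,R)}\}\ge(\kappa-2\varepsilon_1-C\beta/\delta)(u/\lambda)^k.$$
The vector on the left has norm at most $u/\lambda$, and (c) follows. □

## 4. Localization and robustness

At time $t_\delta$ most of the length of $\theta$ is still spread thinly over the cube. That part acts on the view like added normal noise, and the search removes it if noise lowers the index. Let $\delta$ and $\eta$ be as in Theorem 3.1.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, for each $c_0>0$ there exists $C$ such that the following holds with probability tending to one. For every $t\ge0$ such that $D(\theta\cdot Y)\ge c_0$ along the search during $[t_\delta,t_\delta+t]$,*
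$$\Big\{\sum_{|j-j_\delta|>C(1+t)}\theta_j(t_\delta+t)^2\Big\}^{1/2}\le2e^{-c_0t/2}+2\nu/c_0.\tag{4.1}$$
*For the entropy and integrated indices, (4.1) holds for all $t\ge0$, with $c_0=\eta$.*

Thus, at a fixed time after $t_\delta$, all but an arbitrarily small part of the direction lies in one ball whose radius does not depend on $p$. The same is true of the weights $\Sigma^{-1/2}\theta$ on the original variables. This does not follow from the shape of the index, whose local maxima can combine independent, and hence distant, variables [19].

Since $\int\|\nabla\hat F\|^2dt\le C$, the gradient is $O(t^{-1/2})$ at some time in $[t_\delta+t,t_\delta+2t]$. The theorem therefore describes approximate critical points to any fixed tolerance. It does not exclude slow drift or splitting as $t\to\infty$ with $p$ fixed. For the Legendre and Hermite indices the condition on $D$ is an additional assumption, though one that can be monitored during the search.

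Our last result needs no such assumption, and does describe the limit as $t\to\infty$.

**Theorem 4.2.** *Let $Q$ be a quadratic index or the entropy index. Let $X^\circ$ satisfy (2.2) and have the same law as $-X^\circ$. For every $\varepsilon>0$ there is a scale mixture of normals $S$, with unit variance and $Q(S)\le\varepsilon$, having the following property. Add to $X^\circ$ one channel of independent copies of $S$, independent of $X^\circ$, and assume (2.3) for the enlarged field, with $k=4$. Then with probability tending to one there is a signed coordinate vector $e$ of the added channel such that*
$$\limsup_{t\to\infty}\|\theta(t)-e\|\le C\nu.$$

For example, $X^\circ$ may be a symmetric aperiodic two-state Markov chain, each variable of which shows two perfect clusters. For small $\varepsilon$ the index much prefers these views to the nuisance. Nevertheless, any fixed number of random restarts will miss them. The robustness which Hall [13] sought for the value of an index does not carry over to the search.

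*Proof of Theorem 4.1.* Measure time from $t_\delta$. Apply Theorem 3.1(b) with a small $\beta$, and put
$$b_j(t)\equiv\min\big[1,\exp\{C_1t-\alpha(|j-j_\delta|-R)\}\big],\qquad h_j\equiv(|\theta_j|-b_j)_+.$$
Then $[b]_j=b_j$ and $|h(0)|_\infty\le\beta$. By Lemma 2.3, while $D\ge c_0$,
$$|\theta_j|'\le C([h]_j+b_j)^2-c_0|\theta_j|+|\Delta_j|.$$
Where $h_j>0$ we have $b_j<1$ and $b_j'=C_1b_j$. Taking $C_1=2C$, we obtain almost everywhere
$$h_j'\le2C[h]_j^2-c_0h_j+|\Delta_j|.$$
If $\beta$ is small compared with $c_0$, and $p$ is large, this preserves the bound
$$|h|_\infty\le\beta.\tag{4.2}$$
It then gives $\|h\|'\le-c_0\|h\|/2+\nu$, so that $\|h(t)\|\le e^{-c_0t/2}+2\nu/c_0$. For large $C$, the norm of $b(t)$ outside $B\{j_\delta,C(1+t)\}$ is at most $e^{-c_0t/2}$. This proves (4.1). The last assertion follows from $D\ge Q$ and Theorem 3.1(a). □

*Proof of Theorem 4.2.* Take $0<u_0\le\frac14$, $u_1>1$ and $0<\vartheta\le u_0^2$. Let $U$ have density $\vartheta u^{-3}$ on $[u_0,u_1]$. Place its remaining mass at a point $-\bar u$, chosen so that $EU=0$; then $\bar u\le2\vartheta/u_0$. Put $S\equiv(1+U)^{1/2}Z$. Its fourth cumulant and index satisfy
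$$\kappa_S=3EU^2\ge3\vartheta\log(u_1/u_0),\qquad Q(S)\le CE(S-Z)^2\le C\vartheta/u_0.$$
The bound on $Q$ comes from (2.1), or from convexity of relative entropy.

We show next that, if $u_0$ is small,
$$D(S_\rho)\ge Q(S_\rho),\qquad0\le\rho\le1.\tag{4.3}$$
Only quadratic indices need attention. Regard $\Lambda(u)\equiv Ef_s\{(1+u)^{1/2}Z\}-Ef_s(Z)$ as an element of $L^2(\mu)$. By (2.1), its first three derivatives are bounded and $\Lambda''(0)\ne0$. With $\Theta(u)\equiv\Lambda(u)-u\Lambda'(0)$, we have $Q(S_\rho)=\vartheta^2\rho^8\|I(\rho)\|^2$, where
$$I(\rho)\equiv\int_{\rho^2u_0}^{\rho^2u_1}\Theta(u)u^{-3}\,du+P(U<0)\frac{\Theta(-\rho^2\bar u)}{\vartheta\rho^4}.$$
Now $\Theta(u)=\frac12u^2\Lambda''(0)+O(|u|^3)$ near zero, and $\Theta(u)=O(u)$ for $u\ge1$. Hence
$$\|I(\rho)\|\ge c\log(1/u_0)-C,\qquad\|\rho I'(\rho)\|\le C,$$
uniformly in all the parameters. Since $D(S_\rho)=\rho\,(d/d\rho)Q(S_\rho)$, (4.3) follows.

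Fix such a $u_0$. Choose $\vartheta$ so that $Q(S)\le\varepsilon$. Then choose $u_1$ so that $\kappa_S$ exceeds both $2q$ and $\kappa^\circ$. Here $q$ is the number of channels of $X^\circ$, and $\kappa^\circ$ is the supremum of the fourth cumulant over its standardized filters.

The enlarged field satisfies (2.2), with $k=4$ and $\kappa_+=\kappa_S$. For standard normal $\xi$,
$$EK(\xi)=3(\operatorname{var}\|Y\|^2-2p)\ge3N^d(\kappa_S-2q).$$
The Gaussian Poincaré inequality gives $\operatorname{var}K(\xi)\le E\|\nabla K(\xi)\|^2\le Cp$. So $\sigma=+1$ with probability tending to one.

Now declare each added variable to be at infinite distance from every other variable. The triangle inequality, the bound on the sizes of balls, and the mixing condition remain true. The coordinate vectors of the added channel serve as the vectors $v$ in Step 1. Nothing else about the distance was used, so the preceding proofs apply.

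Use Theorem 3.1(c) with a tolerance smaller than $\kappa_S-\kappa^\circ$. It shows that $j_\delta$ is an added variable, so that every ball about $j_\delta$ is a singleton. For entropy, Theorem 4.1 completes the proof.

For a quadratic index we must check that $D\ge\eta/2$ for all $t\ge t_\delta$. The coordinates other than $j_\delta$ are at most $\beta$ at time $t_\delta$. By (4.2), they remain so while $D\ge\eta/2$. Their contribution to $V=\theta\cdot Y$ is independent of $Y_{j_\delta}$. Apply (2.6) to that contribution, rescaled to unit variance, conditionally on $Y_{j_\delta}$. With $\rho=|\theta_{j_\delta}|$, this gives
$$Ef(V)=Ef(S_\rho)+O(\beta).$$
Taking $f=f_s$ and $f(v)=vf_s'(v)-f_s''(v)$, we see that $Q$ and $D$ at $V$ differ by $O(\beta)$ from their values at $S_\rho$. By (4.3) and Theorem 3.1(a),
$$D(V)\ge Q(V)-C\beta\ge3\eta/4$$
when $\beta$ is small. By continuity, $D$ never falls to $\eta/2$. The theorem now follows from (4.1). □
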